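\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\M}{\mathcal M}

\title{False limits of Newton's method for the available storage of stochastic passive systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The deflation--Riccati algorithm of Ackermann and Reis computes the available
storage of an observable stochastic passive system under a regular-feasibility
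assumption. We show that this assumption cannot be dropped, even if every Newton
step is well defined. For an explicit system with three states and two inputs,
and for all but finitely many scalar loop gains, the iterates increase, have
stabilizing feedbacks, and converge doubly exponentially fast to a matrix that
violates the KYP inequality. For suitable parameters, the limit accounts for an
arbitrarily small fraction of the available storage of a state. No such false
limit exists with fewer than three states. The same mechanism restricts
regularization. Adding the feedthrough $(k!)^{-a}$, $a>0$, in the $k$th Newton
step gives the correct limit for all observable passive single-input systems
with zero feedthrough and all stabilizing initial feedbacks if and only if
$a\le2$. Finally, we solve the unregularized iteration in closed form for a
single-input example. It breaks down for a dense set of gains. For all other
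gains the iterates converge correctly, but the Riccati residuals do not tend to
zero.
\end{abstract}

\section{Introduction}

The available storage of a passive system measures how much energy a controller
can withdraw from a given initial state. For the stochastic linear system
\begin{equation}\label{eq:system}
\begin{aligned}
dx(t)&=(Ax(t)+Bu(t))\,dt+\sum_{j=1}^q(A_jx(t)+B_ju(t))\,dW_j(t),\\
y(t)&=Cx(t)+Du(t),
\end{aligned}
\end{equation}
with $n$ states, $m$ inputs and supply rate $u^\top y$, it equals
$\frac12x^\top X_-x$ \cite{AKT}. Here $X_-$ is the least positive semidefinite
solution of the Kalman--Yakubovich--Popov (KYP) inequality
\begin{equation}\label{eq:kyp}
\begin{bmatrix}
A^\top X+XA+\sum_jA_j^\top XA_j&XB-C^\top+\sum_jA_j^\top XB_j\\[1mm]
B^\top X-C+\sum_jB_j^\top XA_j&-R_X
\end{bmatrix}\preceq0,
\end{equation}
and $R_X=D+D^\top-\sum_jB_j^\top XB_j$ is the effective input weight.

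Ackermann and Reis \cite{AR} compute $X_-$ in three stages. They close the loop
$u=v-Ky$ with a gain $K\succ0$, deflate until the constant part of $R_X$ is
positive definite, and apply Newton's method to the remaining Riccati equation.
Their convergence theorem \cite[Theorem~5.1]{AR} assumes \emph{regular
feasibility}: the deflated inequality has a symmetric solution with
$R_X\succ0$. Deflation does not guarantee this, because the noise term in $R_X$
can cancel the feedthrough. On the other hand, the algorithm never uses the
regular solution. As long as the weights $R_{X_k}$ of its own iterates are
invertible, the feedbacks are stabilizing and the iterates increase to a limit
below $X_-$. It is therefore natural to ask whether regular feasibility only
serves to exclude a division by zero.

Monotone convergence of Newton's method for Riccati equations goes back to
\cite{Kleinman,Wonham}, and control-dependent noise is treated in
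\cite{Damm,DH}. In these results, as in \cite{AR}, the input weight stays
definite in the limit. A singular derivative at the solution can slow the
convergence but does not change the limit \cite{GL}. In nonconvex problems,
Newton iterations with a line search can converge to nonstationary points
\cite{BMN}. We know of no earlier example in which full Newton steps for a
feasible Riccati inequality remain stabilizing and converge to a matrix that is
not a solution.

We construct such an example, with $n=3$, $m=2$, $q=1$ and $D\succ0$. The
algorithm of \cite{AR} converges to a false limit for almost every diagonal gain
$K$, and for $K=\kappa I$ with only finitely many exceptions. By varying the
noise intensity and the gain, the limit can be made to miss almost all of the
available storage of a state (Theorem~\ref{thm:main}). The cause is that one
part of the iteration converges too fast. Its error is the input weight of the
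other part, whose feedback then alternates between two directions of almost
equal cost. We also prove that three states are necessary
(Theorem~\ref{thm:minimal}).

The same effect occurs when a zero feedthrough is replaced by $\mu_k>0$ in the
$k$th Newton step. For observable passive single-input systems, and under
monotonicity conditions on the ratios $\mu_{k+1}/\mu_k$, we show that the limit
is always correct if and only if $\sum_k\sqrt{\mu_{k+1}/\mu_k}=\infty$
(Theorem~\ref{thm:threshold}). A last example has two states and one input. Its
Newton iteration reduces to angle doubling, so that the residual does not tend
to zero even when the limit is correct (Theorem~\ref{thm:chaos}).

Section~\ref{sec:prelim} collects the properties of the iteration that do not
depend on regular feasibility. Section~\ref{sec:osc} analyzes the oscillator on
which all examples are based. False limits are treated in
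Section~\ref{sec:false}, regularization in Section~\ref{sec:threshold}, and the
single-input example in Section~\ref{sec:chaos}.

\section{Stochastic KYP inequalities and the Newton iteration}
\label{sec:prelim}

\paragraph{Notation.}
For a symmetric matrix $M$ we write $M[z]=z^\top Mz$, and $M[x,u]$ if $z$ has the
blocks $x$ and $u$. We use the Euclidean and spectral norms, and $e_i$ is the
$i$th unit vector. A feedback $u=\Phi x$ is \emph{stabilizing} if the closed loop
is exponentially mean-square stable. All statements refer to exact arithmetic.

\subsection{General KYP form}

To include deflated problems, we follow \cite{AR} and consider
\[
\M(X)=\begin{bmatrix}\mathcal H(X)&\mathcal G(X)\\
\mathcal G(X)^\top&-R_X\end{bmatrix}
=\mathcal K(X)+\begin{bmatrix}Q&S\\S^\top&-R\end{bmatrix},
\]
where the symmetric matrix $\mathcal K(X)$ is defined by
\[
\mathcal K(X)[x,u]=2x^\top X(Ax+Bu)+\sum_{j=1}^qX[A_jx+B_ju].
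\]
The matrix in \eqref{eq:kyp} corresponds to $Q=0$, $S=-C^\top$ and $R=D+D^\top$.
The following assumption is in force throughout.

\begin{assumption}\label{ass}
The inequalities $\M(X)\preceq0$, $X\succeq0$ have a least solution $X_-$, and
$X_-\succ0$.
\end{assumption}

We call \eqref{eq:system} \emph{passive} if \eqref{eq:kyp} has a solution
$X\succeq0$. Its available storage is then finite. Assumption~\ref{ass} holds
for every observable passive system and for the problems obtained from it by
deflation; see \cite{AKT} and \cite[Proposition~2.5 and Section~3.3]{AR}. Here
observability means that, for zero input, only the zero initial state produces
zero output. Observability of the pair $(C,A)$ is sufficient.

Put $\Omega=-\M(X_-)\succeq0$, so that $\M(X_--Y)=-\Omega-\mathcal K(Y)$. As in
the proof of \cite[Theorem~4.5]{AR},
\begin{equation}\label{eq:least}
Y\succeq0,\quad\M(X_--Y)\preceq0\qquad\Longrightarrow\qquad Y=0,
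\end{equation}
because $X_--\vartheta Y$ is a positive definite solution for small
$\vartheta>0$. For a feedback $\Phi$, define symmetric matrices by
\[
\mathcal L_\Phi(Y)[x]=\mathcal K(Y)[x,\Phi x],\qquad
\Omega_\Phi[x]=\Omega[x,\Phi x].
\]
We use two known facts about a stabilizing feedback $\Phi$. First,
$\mathcal L_\Phi$ is invertible, and $\mathcal L_\Phi(Y)\preceq0$ implies
$Y\succeq0$ \cite[Theorem~3.6.1]{Damm}. Second, if
$\mathcal L_\Psi(Y)\preceq-(\Psi-\Phi)^\top M(\Psi-\Phi)$ for some $Y\succeq0$
and $M\succ0$, then $\Psi$ is stabilizing \cite[Lemma~4.3]{AR}.

\subsection{The iteration and its limit}

Let $\Phi_0$ be stabilizing and let $\mu_0\ge\mu_1\ge\dots\ge0$. Given $\Phi_k$,
determine $X_k$ from the stochastic Lyapunov equation
\begin{equation}\label{eq:evaluate}
\M(X_k)[x,\Phi_kx]=2\mu_k\|\Phi_kx\|^2\qquad\text{for all }x\in\R^n,
\end{equation}
and set
\begin{equation}\label{eq:improve}
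R_k=R_{X_k}+2\mu_kI,\qquad\Phi_{k+1}=R_k^{-1}\mathcal G(X_k)^\top.
\end{equation}
The iteration \emph{breaks down} if some $R_k$ is singular. Step $k$ is a Newton
step for the system with feedthrough $D+\mu_kI$. We write
\[
\begin{gathered}
E_k=X_--X_k,\qquad M_k=\M(X_k)-\diag(0,2\mu_kI),\\
\mathcal R_k=\mathcal H(X_k)+\mathcal G(X_k)R_k^{-1}\mathcal G(X_k)^\top
\end{gathered}
\]
for the error, the KYP matrix and the Riccati residual.

For $\mu_k\equiv0$, this is the iteration of \cite[Section~4]{AR}. Equation
\eqref{eq:improve} says that the graph of $\Phi_{k+1}$ is $M_k$-orthogonal to
$\{0\}\times\R^m$. Hence the unregularized iterates $X_k$ are unchanged by a
substitution $u=Fx+Lv$ with invertible $L$. If $D+D^\top\succ0$, there is no
deflation, and the complete algorithm of \cite[Section~5]{AR} with gain $K$ is
therefore \eqref{eq:evaluate}--\eqref{eq:improve} with
\begin{equation}\label{eq:initial}
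\mu_k\equiv0,\qquad\Phi_0=-(I+KD)^{-1}KC.
\end{equation}

The next lemma is the classical monotonicity argument \cite{Kleinman,DH,AR},
with $X_-$ in place of a regular solution. Define the linear maps
\[
\ell_k(x,u)=u-\Phi_kx,\qquad\tilde\ell_k=2\ell_{k+1}-\ell_k.
\]

\begin{lemma}\label{lem:basic}
If $\Phi_k$ is stabilizing, then
\begin{equation}\label{eq:error}
\mathcal L_{\Phi_k}(E_k)=-\Omega_{\Phi_k}-2\mu_k\Phi_k^\top\Phi_k,
\end{equation}
$E_k\succeq0$, and $R_k\succeq2\mu_kI$. If also $R_k\succ0$, then $\Phi_{k+1}$ is
stabilizing, $E_{k+1}\preceq E_k$, and
\begin{gather}
\mathcal R_k=(\Phi_{k+1}-\Phi_k)^\top R_k(\Phi_{k+1}-\Phi_k),\qquad
M_k[z]=-\ell_k(z)^\top R_k\tilde\ell_k(z),\label{eq:factor}\\
\tr\mathcal R_k\le2\|A+B\Phi_{k+1}\|\tr(E_k-E_{k+1}).\label{eq:progress}
\end{gather}
\end{lemma}

\begin{proof}
Equation \eqref{eq:error} restates \eqref{eq:evaluate}. It gives $E_k\succeq0$
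and hence $R_{X_k}\succeq R_{X_-}\succeq0$. If $R_k\succ0$, completing the square
yields
\begin{equation}\label{eq:square}
M_k[x,u]=\mathcal R_k[x]-R_k[u-\Phi_{k+1}x].
\end{equation}
The left-hand side vanishes for $u=\Phi_kx$. This proves the first identity in
\eqref{eq:factor}, and inserting it into \eqref{eq:square} proves the second.
Taking $u=\Phi_{k+1}x$ gives
\[
\mathcal L_{\Phi_{k+1}}(E_k)
=-\mathcal R_k-\Omega_{\Phi_{k+1}}-2\mu_k\Phi_{k+1}^\top\Phi_{k+1}
\preceq-\mathcal R_k,
\]
so $\Phi_{k+1}$ is stabilizing. Subtracting \eqref{eq:error} for the index $k+1$,
we get $\mathcal L_{\Phi_{k+1}}(E_k-E_{k+1})\preceq-\mathcal R_k$. Thus
$E_k\succeq E_{k+1}$. To obtain \eqref{eq:progress}, take traces and drop the
nonnegative noise terms.
\end{proof}

Suppose that $\mu_k\to0$ and that there is no breakdown. Then $X_k$ increases to
a matrix $X_\infty=X_--E_\infty$, and $M_k\to M_\infty=\M(X_\infty)$. We call
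$X_\infty$ a \emph{false limit} if $E_\infty\ne0$.

\begin{lemma}\label{lem:limit}
In this situation, $\sum_k\|M_{k+1}-M_k\|<\infty$. If the limit is false, then
$M_\infty$ has a positive eigenvalue and $\|\Phi_k\|\to\infty$.
\end{lemma}

\begin{proof}
The first claim follows from $\sum_k\|E_k-E_{k+1}\|\le\tr E_0$ and the
monotonicity of $\mu_k$. The second follows from \eqref{eq:least}. Suppose that
$\Phi_k\to\Phi$ along a subsequence. By \eqref{eq:evaluate} and
\eqref{eq:improve}, the graph of $\Phi$ is $M_\infty$-orthogonal both to itself
and to $\{0\}\times\R^m$. Then $M_\infty[x,u]=-R_{X_\infty}[u-\Phi x]\le0$, so
the limit is not false.
\end{proof}

\section{An oscillator with vanishing input weight}\label{sec:osc}

Consider the deterministic system
\begin{equation}\label{eq:osc}
\dot\xi=\eta,\qquad\dot\eta=-\xi-\eta+u,\qquad y=\xi+2\eta,
\end{equation}
and put
\[
X_{\rm o}=\begin{bmatrix}1&1\\1&2\end{bmatrix}.
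\]
The system is observable. Since $D=0$, every solution of \eqref{eq:kyp} satisfies
$XB=C^\top$ and thus has the form $X=X_{\rm o}-de_1e_1^\top$. For this matrix,
$\M(X)[x,u]=-2(\xi+\eta)^2-2d\xi\eta$, which is nonpositive exactly for
$-4\le d\le0$. Hence
\[
X_-=X_{\rm o},\qquad\Omega[x,u]=2(\xi+\eta)^2.
\]

We write $\Phi_k=[\,1-\alpha_k\ \ 1-\beta_k\,]$. The closed loop is
$\ddot\xi+\beta_k\dot\xi+\alpha_k\xi=0$, so $\Phi_k$ is stabilizing if and only if
$\alpha_k,\beta_k>0$. For $\mu_k>0$ set
\[
r_k=\frac{\mu_k}{1+\mu_k},\qquad t_k=r_k\alpha_k^2,\qquad
w_k=\frac{\beta_k}{\alpha_k}.
\]

\begin{lemma}\label{lem:osc}
For \eqref{eq:osc} with positive weights $\mu_k$, the iteration is given by
\begin{equation}\label{eq:alphabeta}
2\alpha_k\alpha_{k+1}=\alpha_k^2+r_k^{-1},\qquad
2\beta_k\beta_{k+1}=\beta_k^2+r_k^{-1}+2(\alpha_{k+1}-1).
\end{equation}
In particular, $\alpha_{k+1}=\alpha_k(1+t_k)/(2t_k)>1$ and
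\begin{equation}\label{eq:tw}
t_{k+1}=\frac{r_{k+1}}{r_k}\,\frac{(1+t_k)^2}{4t_k},\qquad
w_kw_{k+1}=\frac{1+t_kw_k^2}{1+t_k}
+\frac1{\alpha_k}\Bigl(1-\frac1{\alpha_{k+1}}\Bigr).
\end{equation}
The error and the residual satisfy
\begin{equation}\label{eq:entries}
\begin{aligned}
(E_k)_{12}&=2\mu_k(\alpha_{k+1}-1),&
(E_k)_{11}&=(1+\mu_k)\frac{(w_k-1)^2}{w_k}+\frac{(E_k)_{12}}{w_k},\\
(E_k)_{22}&=2\mu_k(\beta_{k+1}-1),&
(\mathcal R_k)_{11}&=(1+\mu_k)\frac{(1-t_k)^2}{2t_k}.
\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
We drop the index $k$ and indicate the index $k+1$ by a prime. The entries of
\eqref{eq:error} are
\begin{equation}\label{eq:lyap}
\begin{gathered}
\alpha E_{12}=1+\mu(\alpha-1)^2,\qquad
\beta E_{22}=E_{12}+1+\mu(\beta-1)^2,\\
E_{11}=\beta E_{12}+\alpha E_{22}-2-2\mu(\alpha-1)(\beta-1).
\end{gathered}
\end{equation}
The update $\Phi'=-B^\top E/(2\mu)$ gives the formulas for $E_{12}$ and $E_{22}$
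in \eqref{eq:entries}. Inserting them into the first line of \eqref{eq:lyap}
gives \eqref{eq:alphabeta}, and hence $\alpha'\ge r^{-1/2}>1$. The first equation
in \eqref{eq:alphabeta} yields the formula for $t'$, and the quotient of the two
equations yields that for $ww'$. The last equation in \eqref{eq:lyap} becomes
\[
E_{11}=2\mu(\beta\alpha'+\alpha\beta'-\alpha\beta-1)-2
=\frac\mu r\Bigl(w+\frac1w\Bigr)+\frac{2\mu(\alpha'-1)}w-2(1+\mu),
\]
where $\mu/r=1+\mu$. Finally, $\mathcal R_{11}=2\mu(\alpha'-\alpha)^2$ by
\eqref{eq:factor}.
\end{proof}

A high-gain feedback holds the state near the line $\xi+w_k\eta=0$, and the
optimal line has $w_k=1$. For $t_k=1$, the second equation in \eqref{eq:tw} is
close to Newton's method for $w^2=1$. For small $t_k$, it is close to the
involution $w\mapsto1/w$, which preserves the leading error term $(w-1)^2/w$.
The next proposition quantifies this.

\begin{proposition}\label{prop:stall}
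Suppose that $0<\mu_k\to0$ and $\sum_kt_k<\infty$. Then
$\sum_k\alpha_k^{-1}<\infty$, the sequence $(-1)^k\log w_k$ has a finite limit
$\log w_\infty$, and
\[
E_\infty=\frac{(w_\infty-1)^2}{w_\infty}\,e_1e_1^\top.
\]
If $N\ge0$ and $L\ge2+(E_N)_{11}$, then $L^{-1}\le w_k\le L$ for $k\ge N$, and
\begin{equation}\label{eq:tail}
\bigl|\log w_\infty-(-1)^N\log w_N\bigr|
\le\sum_{k\ge N}\bigl(L^2t_k+\alpha_k^{-1}\bigr).
\end{equation}
Moreover,
$\|E_N-E_\infty\|=O\bigl(\mu_N+\sum_{k\ge N}(t_k+\alpha_k^{-1})\bigr)$.
\end{proposition}

\begin{proof}
Since $\alpha_{k+1}/\alpha_k\ge1/(2t_k)\to\infty$, the sequence $\alpha_k^{-1}$
is summable. For $k\ge N$, \eqref{eq:entries} and monotonicity give
$w_k+w_k^{-1}-2\le(E_k)_{11}\le(E_N)_{11}$, so $L^{-1}\le w_k\le L$. By
\eqref{eq:tw},
\[
(1+t_k)^{-1}\le w_kw_{k+1}\le1+L^2t_k+\alpha_k^{-1}.
\]
Thus $|\log w_k+\log w_{k+1}|\le L^2t_k+\alpha_k^{-1}$, which proves convergence
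and \eqref{eq:tail}. Since
$2\mu_k\alpha_{k+1}=(1+\mu_k)(1+t_k)/\alpha_k$ and
$\beta_{k+1}\le L\alpha_{k+1}$, the entries $(E_k)_{12}$ and $(E_k)_{22}$ are
$O(\alpha_k^{-1})$. The remaining claims follow from the formula for
$(E_k)_{11}$ and the identity $(w-1)^2/w=2\cosh(\log w)-2$.
\end{proof}

\section{False limits of the deflation--Riccati algorithm}\label{sec:false}

\subsection{A system with three states}

We give the oscillator a positive feedthrough and pass the energy absorbed by it,
as noise, to a third state with its own port. For $\sigma>0$ consider
\begin{equation}\label{eq:main}
\begin{aligned}
d\xi&=\eta\,dt,\\
d\eta&=(-\xi-\eta+u_1)\,dt,&y_1&=\xi+2\eta+\sigma^2u_1,\\
d\zeta&=(-\tfrac12\zeta+u_2)\,dt+\sigma u_1\,dW,\qquad&y_2&=4\zeta+u_2.
\end{aligned}
\end{equation}
The pair $(C,A)$ is observable, and $D=\diag(\sigma^2,1)\succ0$.

\begin{lemma}
System \eqref{eq:main} is passive with $X_-=\diag(X_{\rm o},2)$, and it is not
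regularly feasible.
\end{lemma}

\begin{proof}
For $X_*=\diag(X_{\rm o},2)$, direct calculation gives
\[
\M(X_*)[x,u]=-2(\xi+\eta)^2-2(\zeta+u_2)^2\le0.
\]
Let $X=X_*-Y$ be a symmetric solution of \eqref{eq:kyp}. Evaluating $\M(X)$ at
$x=e_3$, $u=(0,-1)$ gives $3Y_{33}\le0$. Hence
$(R_X)_{11}=\sigma^2Y_{33}\le0$, so regular feasibility fails. For $X=X_-$ we have
$Y\succeq0$ and therefore $Ye_3=0$. On the subspace $\zeta=u_2=0$, the inequality
then reduces to that of \eqref{eq:osc}, whose least solution is $X_{\rm o}$.
Thus $Y=0$.
\end{proof}

\begin{theorem}\label{thm:main}
Apply the algorithm of \cite{AR} to \eqref{eq:main} with
$K=\diag(\kappa_1,\kappa_2)\succ0$ and $\kappa_2\ne\frac13$.
\begin{enumerate}[label=(\roman*)]
\item There is no breakdown, all feedbacks are stabilizing, and $X_k$ increases
to $X_\infty=X_--de_1e_1^\top$ for some $d=d(\sigma,K)\ge0$. Moreover,
\[
\|X_\infty-X_k\|=O\bigl(2^{-2^{k-1}}\bigr),\qquad\|\mathcal R_k\|\to\infty.
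\]
\item For every $\sigma>0$, the limit is false for almost every
$(\kappa_1,\kappa_2)$. For $\sigma=1$ and $K=\kappa I$, it is false for all but
finitely many $\kappa>0$.
\item Let $x_0=(2,-1,0)$. For every $\varepsilon>0$ there are $\sigma>0$ and a
nonempty open set of pairs $(\kappa_1,\kappa_2)$ for which
$X_\infty[x_0]<\varepsilon X_-[x_0]$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Reduction to the oscillator.} Consider a stabilizing feedback of the form
\[
u_1=(1-\alpha_k)\xi+(1-\beta_k)\eta,\qquad u_2=-(1+h_k)\zeta.
\]
The noise term in \eqref{eq:error} is the form $\sigma^2(E_k)_{33}u_1^2$, which
involves only $\xi$ and $\eta$. Hence $E_k$ is block diagonal, with
$(E_k)_{33}=2h_k^2/(3+2h_k)$. Its upper block solves \eqref{eq:lyap} with
$\mu=\sigma^2(E_k)_{33}/2$. Since $R_{X_k}=\diag(\sigma^2(E_k)_{33},2)$, the next
feedback exists if $h_k\ne0$. It has the same form, with
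\[
h_{k+1}=\tfrac12(E_k)_{33}=\frac{h_k^2}{3+2h_k}>0.
\]
Thus the upper block follows the iteration of Section~\ref{sec:osc} with the
decreasing weights $\sigma^2h_{k+1}$. For the rest of this proof, $\mu_k$ denotes
these weights.

The initial feedback \eqref{eq:initial} has the above form, with
$\alpha_0=1+g$, $\beta_0=1+2g$ and $h_0=3\lambda/(1-\lambda)$, where
\[
g=\frac{\kappa_1}{1+\sigma^2\kappa_1},\qquad
\lambda=\frac{3\kappa_2-1}{6\kappa_2+2}\ne0.
\]
Hence there is no breakdown, and Lemma~\ref{lem:basic} gives stability and
monotonicity. The map $(\kappa_1,\kappa_2)\mapsto(g,\lambda)$ is a diffeomorphism
from $(0,\infty)^2$ onto the interior of
$\mathcal P=[0,\sigma^{-2}]\times[-\frac12,\frac12]$. The boundary points of
$\mathcal P$ also give stabilizing feedbacks. Each step squares $h_k/(h_k+3)$, so
\[
h_k=\frac{3\lambda^{2^k}}{1-\lambda^{2^k}},\qquad
r_k=\frac{3\sigma^2\lambda^{2^{k+1}}}{1+\gamma\lambda^{2^{k+1}}},\qquad
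\gamma=3\sigma^2-1.
\]

\emph{Proof of (i).} Let $p_k=(2^{k+1}+4(-1)^k)/3$. These are the even integers
$2,0,4,4,12,\dots$, and $p_k+p_{k+1}=2^{k+1}$. Write $t_k=\lambda^{p_k}\tau_k$
and $v_k=1/\alpha_k$. By Lemma~\ref{lem:osc},
\begin{equation}\label{eq:scaled}
\begin{gathered}
\tau_0=\frac{3\sigma^2(1+g)^2}{1+\gamma\lambda^2},\qquad
\tau_{k+1}=\nu_k\frac{(1+t_k)^2}{4\tau_k},\qquad
\nu_k=\frac{1+\gamma\lambda^{2^{k+1}}}{1+\gamma\lambda^{2^{k+2}}},\\
v_{k+1}=\frac{2t_kv_k}{1+t_k},\qquad
w_kw_{k+1}=\frac{1+t_kw_k^2}{1+t_k}+v_k(1-v_{k+1}).
\end{gathered}
\end{equation}
These formulas define rational functions of $(g,\lambda)$ without poles on
$\mathcal P$, including the line $\lambda=0$. On $\mathcal P$ they satisfy
$\tau_k,w_k>0$ and $0\le v_k\le1$. Since $0\le t_k\le\tau_k$, we have
\[
\frac{\nu_k}{4\tau_k}\le\tau_{k+1}\le\nu_k\max\{\tau_k,\tau_k^{-1}\}.
\]
The numbers $|\log\nu_k|$ are uniformly bounded. Hence there is $c\ge3$ such that
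\begin{equation}\label{eq:tau}
|\log\tau_k|<c(k+1)\qquad\text{on }\mathcal P\text{ for all }k.
\end{equation}
For $\lambda\ne0$, both $t_k$ and $v_k=(r_k/t_k)^{1/2}$ are therefore of size
$|\lambda|^{2^{k+1}/3}e^{O(k)}$. Proposition~\ref{prop:stall} gives the stated
limit and rate, with $d=(w_\infty-1)^2/w_\infty$. The residual diverges by
\eqref{eq:entries}.

\emph{The line $\lambda=0$.} Here \eqref{eq:scaled} gives $t_k=0$ for $k\ne1$ and
$v_k=0$ for $k\ge1$. Thus $w_kw_{k+1}=1$ for $k\ge2$, and $w_\infty=\lim w_{2k}$
equals $w_2$. Explicitly,
\begin{equation}\label{eq:zero}
w_\infty(g,0)=1+\frac{(w_1-1)(t_1w_1-1)}{w_1(1+t_1)},\qquad
w_1=\frac{2+g}{1+2g},\qquad t_1=\frac1{12\sigma^2(1+g)^2}.
\end{equation}

\emph{Analyticity.} We show that $w_\infty$ extends holomorphically to a complex
neighborhood of each point of $\mathcal P$. Fix such a point, and choose $L\ge1$
with $L^{-1}\le w_k\le L$ there for all $k$. The sequence
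$\delta_k=(2/3)^{p_k}e^{c(k+1)}$ is summable. Choose $N\ge1$ so large that
$\frac12\le|\nu_k|\le2$ for $k\ge N$ and all complex $|\lambda|\le\frac23$, and
that
\begin{equation}\label{eq:smalltail}
\sum_{k\ge N}(20L^2\delta_k+6\delta_{k-1})\le\tfrac14.
\end{equation}
In particular, $\delta_k\le\frac18$ for $k\ge N-1$. At the fixed point we have
\eqref{eq:tau} and $v_N\le2\delta_{N-1}$. On a small complex neighborhood, the
functions with index $N$ are thus holomorphic, $|\lambda|\le\frac23$,
$|w_N|^{\pm1}\le2L$, and
\begin{equation}\label{eq:induction}
\bigl|\log|\tau_k|\bigr|\le c(k+1),\qquad|v_k|\le3\delta_{k-1},\qquad
|w_k|^{\pm1}\le4L
\end{equation}
holds for $k=N$.

Suppose that \eqref{eq:induction} holds for the indices $N,\dots,k$. Then
$|t_k|\le\delta_k\le\frac18$, and \eqref{eq:scaled} gives
\[
\bigl|\log|\tau_k\tau_{k+1}|\bigr|\le3,\qquad|v_{k+1}|\le3\delta_k,\qquad
|w_kw_{k+1}-1|\le20L^2\delta_k+6\delta_{k-1}.
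\]
By \eqref{eq:smalltail}, the numbers $\bigl|\log|w_jw_{j+1}|\bigr|$ with
$N\le j\le k$ have sum at most $\frac12<\log2$. Hence \eqref{eq:induction} holds
for $k+1$. It follows that $\sum_k|w_kw_{k+1}-1|$ converges uniformly. Since
$w_{k+2}/w_k=(w_{k+1}w_{k+2})/(w_kw_{k+1})$, the holomorphic functions $w_{2k}$
converge uniformly, as required.

\emph{Proof of (ii).} By \eqref{eq:zero}, the real-analytic function
$w_\infty-1$ is not identically zero on $\mathcal P$. Its zero set thus has
measure zero. For $\sigma=1$ and $K=\kappa I$, the parameters lie on the compact
analytic arc $\lambda=(4g-1)/(4g+2)$, $0\le g\le1$. At $g=\frac14$ we have
$\lambda=0$, $w_1=\frac32$, $t_1=\frac4{75}$ and $w_\infty=\frac{56}{79}\ne1$.
Hence $w_\infty-1$ has only finitely many zeros on this arc.

\emph{Proof of (iii).} Take $g>1$ and $\sigma=g^{-2/3}$, so that
$g<\sigma^{-2}$. As $g\to\infty$, \eqref{eq:zero} gives $w_1\to\frac12$,
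$t_1\to0$ and $w_\infty(g,0)\to2$. The corresponding value of $d$ tends to
$\frac12$. Since $X_-[x_0]=2$ and $X_\infty[x_0]=2-4d$, the claim follows by
fixing a large $g$ and using continuity of $w_\infty$ at $(g,0)$.
\end{proof}

\begin{remark}[Other gains and stopping tests]
No gain that is chosen independently of the system avoids the failure. Indeed,
the change of ports $u=T\hat u$, $\hat y=T^\top y$ with invertible $T$ preserves
the KYP solutions. A gain $\hat K\succ0$ for the new system produces the same
iterates as $T\hat KT^\top$ for the old one, and this can be any positive definite
diagonal matrix.

A stopping test based on increments accepts the false limit. The relative
residual used in \cite[Section~7.3]{AR} tends to $1$, since $\mathcal H(X_k)$ is
bounded and $\mathcal R_k$ diverges. It therefore reveals the failure.
\end{remark}

\subsection{Minimality of the state dimension}

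The next result applies to every problem that reaches the Newton stage of the
algorithm. Deflation does not increase the state dimension, so the result also
shows that \eqref{eq:main} has the least possible number of states.

\begin{theorem}\label{thm:minimal}
Let Assumption~\ref{ass} hold, let $R\succ0$ and $\mu_k\equiv0$, and suppose that
the iteration does not break down. If the limit is false, then
$\dim\ker E_\infty\ge2$. In particular, $X_k\to X_-$ whenever $n\le2$.
\end{theorem}

\begin{proof}
Write $G_k=\mathcal G(X_k)$, and let $R_\infty$ and $G_\infty$ be the limits of
\[
R_k=R_{X_-}+\sum_jB_j^\top E_kB_j,\qquad
G_k=\mathcal G(X_-)-E_kB-\sum_jA_j^\top E_kB_j.
\]
Suppose that the limit is false. Since $\|\Phi_k\|\to\infty$, the space
$U=\ker R_\infty$ is nonzero. For $u\in U$ we have $R_{X_-}u=0$ and
$E_\infty B_ju=0$ for all $j$. From $\M(X_-)\preceq0$ we also obtain
$\mathcal G(X_-)u=0$. If $u\ne0$, then $\sum_jX_-[B_ju]=R[u]>0$, so some $B_ju$ is
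nonzero. Hence $\ker E_\infty\ne\{0\}$.

Assume that $\ker E_\infty$ is spanned by a unit vector $z$, and put
$\varepsilon_k=E_k[z]$. For $u\in U$, every $B_ju$ is a multiple of $z$, and
$R_k[u]=\varepsilon_k\sum_j\|B_ju\|^2$. Thus $\varepsilon_k$ is positive and
decreases to zero. Since $E_k-E_\infty\succeq0$,
\[
\|E_kz\|^2=\|(E_k-E_\infty)z\|^2\le\|E_k-E_\infty\|\,\varepsilon_k
=o(\varepsilon_k).
\]
Consequently, $R_ku=o(\sqrt{\varepsilon_k})$ for $u\in U$. Let
$S_k=\diag(I,\sqrt{\varepsilon_k}I)$ with respect to $\R^m=U^\perp\oplus U$. Then
$S_k^{-1}R_kS_k^{-1}$ converges to a positive definite block diagonal matrix.

If $G_\infty U\ne\{0\}$, then $\tr(G_kR_k^{-1}G_k^\top)\ge c/\varepsilon_k$ for
some $c>0$ and all large $k$, while $\|\Phi_{k+1}\|=O(1/\varepsilon_k)$. As
$\mathcal H(X_k)$ is bounded, \eqref{eq:progress} shows that $\tr(E_k-E_{k+1})$ is
eventually bounded away from zero. This contradicts convergence.

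If $G_\infty U=\{0\}$, then $E_\infty Bu=0$ for $u\in U$. So $Bu$ is also a
multiple of $z$, and $G_ku=o(\sqrt{\varepsilon_k})$. The identity
\[
S_k\Phi_{k+1}=(S_k^{-1}R_kS_k^{-1})^{-1}(G_kS_k^{-1})^\top
\]
shows that the $U^\perp$-component of $\Phi_{k+1}$ converges and that its
$U$-component is $o(\varepsilon_k^{-1/2})$. Since
$\varepsilon_k\le\varepsilon_{k-1}$, we get $S_k(\Phi_{k+1}-\Phi_k)\to0$. Now
\eqref{eq:factor} gives $\mathcal R_k\to0$, and \eqref{eq:square} gives
$M_\infty\preceq0$. This contradicts Lemma~\ref{lem:limit}.
\end{proof}

\section{A sharp threshold for vanishing regularization}\label{sec:threshold}

In \eqref{eq:main}, the weights $\mu_k$ are generated by the iteration itself. We
now prescribe them and determine how fast they may decay.

\begin{theorem}\label{thm:threshold}
Let $\mu_k>0$ decrease to zero, and suppose that the ratios
$\theta_k=\mu_{k+1}/\mu_k$ are nonincreasing.
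\begin{enumerate}[label=(\roman*)]
\item If $\sum_k\sqrt{\theta_k}=\infty$, then $X_k\to X_-$ for every observable
passive system \eqref{eq:system} with $m=1$ and $D=0$, and for every stabilizing
$\Phi_0$.
\item If $\sum_k\sqrt{\theta_k}<\infty$ and the sequence $\theta_{k+1}/\theta_k$
is monotone, then the iteration for \eqref{eq:osc} has a false limit for some
stabilizing $\Phi_0$.
\end{enumerate}
In particular, for $\mu_k=(k!)^{-a}$ with $a>0$, the conclusion of (i) holds if
and only if $a\le2$.
\end{theorem}

\begin{proof}[Proof of (i)]
From $D=0$, $X_-\succ0$ and $R_{X_-}\succeq0$ we get $B_j=0$ for all $j$. Thus
$R_k=2\mu_k$, and there is no breakdown. Suppose that the limit is false.

We first show that $M_\infty$ has a negative eigenvalue. Otherwise
$\mathcal K(E_\infty)=-\Omega-M_\infty\preceq-\Omega\preceq0$. Let
$\mathcal N=\ker E_\infty$. For $x\in\mathcal N$ and $u\in\R$ we have
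$\mathcal K(E_\infty)[x,u]=\sum_jE_\infty[A_jx]\ge0$. Hence
$A_j\mathcal N\subset\mathcal N$, and $\mathcal N\times\R$ lies in the kernels of
$\Omega$ and $\mathcal K(E_\infty)$. The latter fact gives $Ax+Bu\in\mathcal N$.
The symmetric matrices that annihilate $\mathcal N$ therefore form an
$\mathcal L_{\Phi_0}$-invariant space containing $\Omega_{\Phi_0}$. So
$Y=-\mathcal L_{\Phi_0}^{-1}(\Omega_{\Phi_0})\succeq0$ satisfies $YB=0$. Then
neither $\mathcal K(Y)[x,u]$ nor $\Omega[x,u]$ depends on $u$, and
$\mathcal K(Y)=-\Omega$. By \eqref{eq:least}, $Y=0$ and $\Omega=0$. The iteration
now reads
\[
\mathcal L_{\Phi_k}(E_k)=-2\mu_k\Phi_k^\top\Phi_k,\qquad
\Phi_{k+1}=-B^\top E_k/(2\mu_k).
\]
Thus the matrices $E_k/\mu_k$ are the errors for the constant weight $1$. They
are bounded by Lemma~\ref{lem:basic}, so $E_\infty=0$, a contradiction.

By \eqref{eq:factor}, each $M_k$ has rank at most two. Together with
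Lemma~\ref{lem:limit}, this shows that $M_\infty$ has exactly one positive and one
negative eigenvalue, both simple. The corresponding eigenpairs depend smoothly on
the matrix near $M_\infty$. For large $k$ we can therefore write
$M_k[z]=-f_k(z)g_k(z)$, where the linear forms $f_k,g_k$ have linearly independent
limits and
\[
\delta_k:=\|f_{k+1}-f_k\|+\|g_{k+1}-g_k\|=O(\|M_{k+1}-M_k\|).
\]
By Lemma~\ref{lem:limit}, $\sum_k\delta_k<\infty$. Unique factorization and
\eqref{eq:factor} give real numbers $a_k\ne0$ with
\[
\bigl\{\sqrt{R_k}\,\ell_k,\ \sqrt{R_k}\,\tilde\ell_k\bigr\}
=\bigl\{a_kf_k,\ a_k^{-1}g_k\bigr\}.
\]
Put $T_k=\max\{a_k^2,a_k^{-2}\}\ge1$. Since $2\ell_{k+1}=\ell_k+\tilde\ell_k$,
\[
\frac{\sqrt{\theta_k}}2\bigl(a_kf_k+a_k^{-1}g_k\bigr)
\in\bigl\{a_{k+1}f_{k+1},\ a_{k+1}^{-1}g_{k+1}\bigr\}.
\]
Evaluate this relation on uniformly bounded vectors dual to $f_k$ and $g_k$. In
the first case we get
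\[
\tfrac12\sqrt{\theta_k}\,a_k=a_{k+1}(1+O(\delta_k)),\qquad
\tfrac12\sqrt{\theta_k}\,a_k^{-1}=a_{k+1}O(\delta_k),
\]
and the second case is symmetric. In both cases, $T_k^{-1}=O(\delta_k)$, and one
of the numbers $T_{k+1}$, $T_{k+1}^{-1}$ equals
$\frac14\theta_kT_k(1+O(\delta_k))$. Hence $\sum_kT_k^{-1}<\infty$, and every
large $k$ satisfies
\begin{equation}\label{eq:alternative}
T_{k+1}\le\tfrac12T_k\qquad\text{or}\qquad\theta_k\le\frac5{T_kT_{k+1}}.
\end{equation}

Since $T_k\ge1$, the second alternative holds infinitely often. Let $i<j$ be
consecutive large indices at which it holds, and put $h=j-i-1$. The first
alternative gives $T_{i+1}\ge2^hT_j$. As $\theta_k$ is nonincreasing and
$(h+1)2^{-h/2}\le\frac32$,
\[
\sum_{k=i}^{j-1}\sqrt{\theta_k}\le(h+1)\sqrt{\theta_i}
\le\frac{\sqrt5\,(h+1)2^{-h/2}}{\sqrt{T_iT_j}}
\le2\bigl(T_i^{-1}+T_j^{-1}\bigr).
\]
Summation gives $\sum_k\sqrt{\theta_k}<\infty$, contrary to the hypothesis.
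\end{proof}

\begin{proof}[Proof of (ii)]
We first choose $\alpha_0$ so that $\sum_kt_k<\infty$. Write
$r_{k+1}/r_k=\theta_k\nu_k$ with $\nu_k=(1+\mu_k)/(1+\mu_{k+1})\ge1$, and note
that $\prod_k\nu_k=1+\mu_0$. The numbers
$d_k=\frac12\log(\theta_k/\theta_{k+1})$ are nonnegative and monotone. With
$x_k=\log(2t_k/\sqrt{\theta_k})$, the first equation in \eqref{eq:tw} becomes
\[
x_{k+1}=-x_k+d_k+\log\nu_k+2\log(1+t_k).
\]
Start this recursion at a large index $N$ with
$t_N=\frac12\sqrt{\theta_{N-1}}$, that is, with $x_N=d_{N-1}$. By monotonicity,
the alternating sum $d_{k-1}-d_{k-2}+\dots\pm d_{N-1}$ is at most $d_{k-1}+d_0$.
Hence
\[
t_k\le\tfrac12(1+\mu_0)e^{d_0}\sqrt{\theta_{k-1}}\,
\exp\Bigl(2\sum_{j=N}^{k-1}t_j\Bigr),\qquad k\ge N.
\]
Choose $N$ so large that
$\frac12(1+\mu_0)e^{d_0+2}\sum_{k\ge N-1}\sqrt{\theta_k}\le1$. Induction then
gives $\sum_{k\ge N}t_k\le1$. This choice also ensures
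$t_N\ge(1+\mu_0)\theta_{N-1}\ge r_N/r_{N-1}$. The function $(1+t)^2/(4t)$ maps
$[1,\infty)$ onto itself, and $r_{k+1}\le r_k$. We can thus solve \eqref{eq:tw}
backwards for $t_{N-1},\dots,t_0\ge1$, and set $\alpha_0=\sqrt{t_0/r_0}$.

It remains to choose $\beta_0$. The sequences $\alpha_k$, $t_k$ and $(E_k)_{12}$
do not depend on it. If $\beta_0=1$ gives a false limit, we are done. Otherwise
$w_k\to1$ for $\beta_0=1$ by Proposition~\ref{prop:stall}. Choose $J$ so large
that $w_J<2$ for this initial value and
\[
\mu_J+(E_J)_{12}\le1,\qquad\sum_{k\ge J}(9t_k+\alpha_k^{-1})<\log2.
\]
Since $w_{k+1}\ge t_kw_k/(1+t_k)$, we have $w_J\to\infty$ as $\beta_0\to\infty$.
By continuity, some $\beta_0>1$ gives $w_J=2$. Then $(E_J)_{11}\le1$ by
\eqref{eq:entries}, and \eqref{eq:tail} with $L=3$ shows that $w_\infty\ne1$.

For $\mu_k=(k!)^{-a}$ we have $\theta_k=(k+1)^{-a}$. Both monotonicity conditions
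hold, and the last assertion of the theorem follows.
\end{proof}

\section{Chaotic residuals for a single input}\label{sec:chaos}

We finally return the noise to the oscillator itself. Consider
\begin{equation}\label{eq:chaos}
d\xi=\eta\,dt+u\,dW,\qquad d\eta=(-\xi-\eta+u)\,dt-u\,dW,\qquad
y=\xi+2\eta+\tfrac12u.
\end{equation}
The noise acts in the direction $z=(1,-1)$, which satisfies $X_{\rm o}[z]=1$ and
$Az+B=-z$. Hence $\M(X_{\rm o})[x,u]=-2(\xi+\eta)^2$, and every symmetric
$X=X_{\rm o}-Y$ satisfies
\begin{equation}\label{eq:hidden}
\M(X)[z,1]=Y[z]=R_X.
\end{equation}
Every solution of \eqref{eq:kyp} therefore has $R_X=0$ and solves the KYP
inequality of \eqref{eq:osc}. Thus \eqref{eq:chaos} is observable and passive,
$X_-=X_{\rm o}$, and regular feasibility fails.

Identity \eqref{eq:hidden} forces one affine function of the feedback to follow
Newton's method for $s^2+1=0$. The solution of that scalar iteration by angle
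doubling is classical; see \cite{Strang}.

\begin{theorem}\label{thm:chaos}
Apply the algorithm of \cite{AR} to \eqref{eq:chaos} with gain $\kappa>0$. Define
$\psi\in(\frac\pi4,\frac{3\pi}4)$ by $\cot\psi=(2-\kappa)/(2+\kappa)$.
\begin{enumerate}[label=(\roman*)]
\item The iteration breaks down if and only if $\psi/\pi$ is a dyadic rational.
In that case, the last iterate differs from $X_-$.
\item For every other $\kappa$, put $s_k=\cot(2^k\psi)$ and
$c_k=3\cdot2^k\sin^2\psi$. Then
\[
E_k=\frac1{c_k}\begin{bmatrix}1&1\\1&1\end{bmatrix}+O(4^{-k}),\qquad
\|\mathcal R_k\|=4s_{k+1}^2+O\bigl(2^{-k}(1+s_{k+1}^2)\bigr).
\]
In particular, $X_k\to X_-$, but $\limsup_k\|\mathcal R_k\|\ge\frac43$.
\item For almost every $\kappa$ and every $\varepsilon>0$, the indices $k$ with
$\|\mathcal R_k\|\le\varepsilon$ have asymptotic density
$\frac2\pi\arctan(\frac12\sqrt\varepsilon)$.
\end{enumerate}
\end{theorem}

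\begin{proof}
Write $\Phi_k=[\,1-\alpha_k\ \ 1-\beta_k\,]$ as before. The error solves
\eqref{eq:lyap} with $\mu_k:=\frac12E_k[z]=\frac12R_k$. As long as $R_k>0$, the
step is that of Lemma~\ref{lem:osc} with this weight. Define
\[
s_k=\ell_k(z,1)=1+\alpha_k-\beta_k,\qquad
c_k=\frac{1+\alpha_k+s_k}{1+s_k^2}.
\]
We show that these are the numbers in the statement. By \eqref{eq:initial},
$\alpha_0=1+g$ and $\beta_0=1+2g$ with $g=2\kappa/(2+\kappa)$. Thus
$s_0=\cot\psi$ and $c_0=3\sin^2\psi$.

If $R_k>0$, then \eqref{eq:factor} and \eqref{eq:hidden} give
\begin{equation}\label{eq:cot}
s_k(2s_{k+1}-s_k)=-1.
\end{equation}
In particular, $s_k\ne0$. If $R_k=0$, then $E_kz=0$, and \eqref{eq:lyap} gives
$(E_k)_{12}=1/\alpha_k\ne0$. Apply \eqref{eq:error} to the vector $z$ and use
$(A+B\Phi_k)z=-z-s_kB$. This yields $s_kE_kB=0$, so $s_k=0$. Breakdown thus
occurs exactly when some $s_k$ vanishes. Since \eqref{eq:cot} is the duplication
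formula of the cotangent, $s_k=\cot(2^k\psi)$, and (i) follows.

Now assume that there is no breakdown. We drop the index $k$, indicate $k+1$ by a
prime, and put $\tilde\alpha=2\alpha'-\alpha$, $\tilde\beta=2\beta'-\beta$ and
$\tilde s=2s'-s=-1/s$. By \eqref{eq:alphabeta},
\[
\alpha\tilde\alpha=r^{-1},\qquad
\beta\tilde\beta=\alpha\tilde\alpha+\alpha+\tilde\alpha-2.
\]
Inserting $\beta=1+\alpha-s$ and $\tilde\beta=1+\tilde\alpha-\tilde s$ gives
$s(1+\tilde\alpha)+\tilde s(1+\alpha)=2$. Therefore
\[
1+\tilde\alpha+\tilde s=\frac{1+\alpha+s}{s^2}=c(1+\tilde s^2).
\]
Since $s\tilde s=-1$, we also have
\begin{equation}\label{eq:sids}
2+s^2+\tilde s^2=(1+s^2)(1+\tilde s^2)=(\tilde s-s)^2=4(1+s'^2).
\end{equation}
It follows that $1+\alpha'+s'=2c(1+s'^2)$, that is, $c'=2c$. The feedbacks are
thus given by
\[
\alpha_k=c_k(1+s_k^2)-1-s_k,\qquad\beta_k=c_k(1+s_k^2)-2s_k,
\]
and the same formulas with $\tilde s$ in place of $s$ give $\tilde\alpha$ and
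$\tilde\beta$.

Up to factors $1+O(2^{-k})$, uniformly in $s$, both $\alpha$ and $\beta$ equal
$c(1+s^2)$, and $\tilde\alpha$ equals $c(1+\tilde s^2)$. Hence $w=1+O(2^{-k})$.
From $1+\mu^{-1}=\alpha\tilde\alpha$ and \eqref{eq:sids} we obtain
\[
\mu=\frac{1+O(2^{-k})}{c'^2(1+s'^2)}.
\]
The expansion of $E_k$ now follows from \eqref{eq:entries}. Moreover,
\[
\alpha'-\alpha=\tfrac12(\tilde s-s)(c's'-1),\qquad
\beta'-\beta=\tfrac12(\tilde s-s)(c's'-2).
\]
By \eqref{eq:factor} and \eqref{eq:sids},
\[
\|\mathcal R_k\|=2\mu(1+s'^2)\bigl((c's'-1)^2+(c's'-2)^2\bigr),
\]
which gives the second expansion. By \eqref{eq:cot}, $s_k^2<\frac13$ implies
$s_{k+1}^2>\frac13$. This completes the proof of (ii).

By Borel's normal number theorem, $2^k\psi$ is equidistributed modulo $\pi$ for
almost every $\psi$. Together with (ii), this proves (iii).
\end{proof}

For instance, $\kappa=4-2\sqrt3$ gives $\psi=\pi/3$. The error is then
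asymptotically halved in each step, while $\|\mathcal R_k\|\to\frac43$.

\section{Conclusions}

In the convergence theorem of \cite{AR}, regular feasibility can be replaced by
the absence of breakdown if the terminal problem has at most two states. With
three states it cannot, and the limit may miss almost all of the available
storage of a state. Even with two states and one input, convergence of the
iterates no longer implies convergence of the residuals. For single-input systems
with zero feedthrough, regularization by $(k!)^{-a}$ always gives the correct
limit exactly when $0<a\le2$.

The proof of Theorem~\ref{thm:main} uses the block structure of the initial
feedback. We do not know whether false limits can occur for an open set of
unstructured initial feedbacks, or for the unregularized iteration with a single
input. We also leave open whether Theorem~\ref{thm:threshold}(i) extends to
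several inputs.

\end{document}
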